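\documentclass[a4paper,UKenglish]{lipics-v2019}

\newcommand{\Baire}{\mathbb{N}^\mathbb{N}}
\newcommand{\Cantor}{\{0,1\}^\mathbb{N}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cB}{\overline{B}}
\newcommand{\Cls}{\mathcal{C}(\mathbf{X},\mathbf{k}_\bot)}
\newcommand{\LC}{\mathrm{LC}}
\newcommand{\leW}{\leq_{\mathrm{W}}}
\newcommand{\eqW}{\equiv_{\mathrm{W}}}
\newcommand{\leWc}{\leq^{*}_{\mathrm{W}}}
\newcommand{\eqWc}{\equiv^{*}_{\mathrm{W}}}

\title{The (Exact) Cost of Verifying Classifiers on Metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The (Exact) Cost of Verifying Classifiers on Metric Spaces}
{\mbox{}}{}{}{}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc{Theory of computation~Computability}
\keywords{Adversarial examples, verification, computable analysis, Weihrauch degrees}
\nolinenumbers
\hideLIPIcs

\begin{document}

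\maketitle

\begin{abstract}
Whether a classifier can be checked for adversarial examples depends on the space its inputs come from. Crook, Morgan, Pauly and Roggenbach showed that effective local compactness is sufficient. We show that it is necessary, and extend their theorem to all computable metric spaces by characterising when verification on one space is Weihrauch reducible to verification on another. Relative to an oracle, analytic spaces give rise to exactly three degrees. For complete spaces Kleene's $O$ always serves as that oracle, and no hyperarithmetical set does.
\end{abstract}

\section{Introduction}

Classifiers produced by Machine Learning (ML) can change their answer under very small changes to the input \cite{szegedy}. Ruling out such \emph{adversarial examples} near a given point is one of the few verification tasks that make sense without a specification of what the classifier ought to compute.

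Crook, Morgan, Pauly and Roggenbach \cite{cmpr} formulated this task in computable analysis. Their operation $\mathrm{locallyConstant}$ receives a classifier and a ball. It answers $1$ if the classifier gives one colour to the whole closed ball, and $0$ if it uses two colours on the open ball. Their main theorem \cite[Theorem 10]{cmpr} says that on an effectively locally compact computable metric space, this operation is computable for sufficiently small radii. They leave three questions open:
\begin{itemize}
\item Is the assumption on the space needed?
\item Is their algorithm maximal in the sense of Neumann \cite{neumann}, or could a correct algorithm answer more often?
\item Where the operation is not computable, what is its Weihrauch degree?
\end{itemize}
We address all three. Theorem \ref{theo:converse} shows that effective local compactness is needed even if we only ask a sound algorithm to certify the constant classifier. Corollary \ref{corr:maximal} establishes maximality.

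Our central result, Theorem \ref{theo:main}, concerns arbitrary computable metric spaces. It says that verification on $\bY$ reduces to verification on $\bX$ if and only if the balls of $\bY$ can be computably written as unions of compact sets indexed by the points of a ball in $\bX$. The algorithm of \cite{cmpr} corresponds to one direction of the case where $\bX$ is a single point. For analytic spaces (which include all complete ones) and relative to an oracle, we deduce that the task is
\begin{itemize}
\item computable, if the balls we ask about are compact;
\item as hard as confirming a $\Pi^0_2$-statement, if one of them is not, but the space is $\sigma$-compact;
\item as hard as confirming a $\Pi^1_1$-statement, if the space is not $\sigma$-compact.
\end{itemize}
Infinite-dimensional Banach spaces fall into the last case without any oracle. In general oracles cannot be avoided, and Theorem \ref{theo:oracles} gives upper and lower bounds for them.

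We also correct one assertion of \cite[Theorem 10]{cmpr}, namely that the bound on the radius can be dropped whenever all closed balls are compact. This fails as stated, but holds if the balls are also connected.

Section \ref{sec:background} collects the notions and results we rely on. Section \ref{sec:possible} determines where verification is possible, and Section \ref{sec:compare} how hard it is elsewhere. Oracles are the subject of Section \ref{sec:oracles}. In Section \ref{sec:learners} we carry our results over to learners, and Section \ref{sec:remarks} discusses the limits of the classification.

\section{Computing with metric spaces and their subsets}
\label{sec:background}

We use represented spaces as in \cite{pauly-synthetic,weihrauch}. Points are given by infinite sequences called names, and a map is \emph{continuous} if it is computable relative to some oracle. In Sierpi\'nski space $\mathbb{S}$, the sequence $0^\omega$ names $\bot$ and every other sequence names $\top$. We write $\mathcal{C}(\bX,\bY)$ for the function space. A name of an open set $U \in \mathcal{O}(\bX)$ lets us semidecide $x \in U$, and closed sets are given by their complements. A name of a compact set $K \in \mathcal{K}(\bX)$ lets us semidecide $K \subseteq U$, and a name of an overt set $A \in \mathcal{V}(\bX)$ lets us semidecide $A \cap U \neq \emptyset$.

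We fix $k \geq 2$ and the set of colours $\mathbf{k} = \{0,\ldots,k-1\}$. A name in $\mathbf{k}_\bot$ either announces a colour at some time, or stays silent forever and denotes $\bot$. A \emph{classifier} is an element of $\Cls$.

We write $F \leW G$ if $F$ is Weihrauch reducible to $G$ \cite{bgp}. This means that a first machine turns each name $u$ of an input to $F$ into a name of an input to $G$, and a second machine turns $u$ together with any name of the answer of $G$ into a name of the answer of $F$. If this is possible relative to some oracle, we write $F \leWc G$.

\subsection*{Conventions and cited results}

A \emph{computable metric space} is a non-empty metric space with a dense sequence $(s_i)_{i \in \mathbb{N}}$ of \emph{special points} whose distances are uniformly computable. It need not be complete. A name of $x$ lists special points $x_0,x_1,\ldots$ converging to $x$ with $d(x_i,x_j) < 2^{-i}$ for $i < j$. From now on, $\bX$ and $\bY$ are computable metric spaces. We write $B(x,r)$ for open balls and $\cB(x,r) = \{y \mid d(x,y) \leq r\}$. A ball is \emph{rational} if its centre is special and its radius rational. The following facts are standard.
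\begin{itemize}
\item Names of open sets can be translated to and from enumerations (with pauses) of rational balls exhausting them. Likewise, classifiers can be named by enumerations of coloured rational balls. Non-emptiness of open sets is semidecidable, and $\cB(x,r)$ is computable from $x$ and $r$ as a closed set.
\item The sets having a name in $\mathcal{K}(\bX)$ are exactly the compact ones, including $\emptyset$. Finite unions, finite products, continuous images and intersections with closed sets are computable operations on compact sets. From $b \in \Baire$ we can compute $\{q \mid q \leq b\} \in \mathcal{K}(\Baire)$, where $\leq$ is meant pointwise.
\item If $\bX$ is complete, there is a computable surjection $\gamma : \Baire \to \bX$ such that $\gamma(q) = \lim_j s_{q(j)}$ whenever $d(s_{q(j)},s_{q(j+1)}) \leq 2^{-j}$ for all $j$.
\end{itemize}

The space $\bX$ is \emph{effectively locally compact} if from a name of $x$ we can compute some $r > 0$ together with $\cB(x,r) \in \mathcal{K}(\bX)$, see \cite{pauly-lc}. In this case there are computable sequences of rational balls $V_n$ covering $\bX$ and of sets $K_n \in \mathcal{K}(\bX)$ with $V_n \subseteq K_n$. Indeed, from a name of $x$ we can compute a rational ball $V \ni x$ and a compact $K \supseteq V$. The ball $V$ is chosen after reading a finite prefix of the name, so it suffices to run this procedure on all eventually constant names.

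A \emph{cover sequence} on $\bX$ is a family $(U_{n,m})_{n,m \in \mathbb{N}}$ of open sets, increasing in $m$, with $\bigcup_m U_{n,m} = \bX$ for each $n$. A closed set $D \subseteq \bX$ \emph{escapes} it if $D \not\subseteq \bigcup_n U_{n,q(n)}$ for all $q \in \Baire$. The set $D$ is \emph{Menger} if it escapes no cover sequence. If countably many closed Menger sets cover $\bX$, then $\bX$ is Menger, as we can reserve infinitely many indices $n$ for each of them. We call $\bX$ \emph{analytic} if it is a continuous image of $\Baire$, or equivalently an analytic subset of its completion.

We will use four classical theorems.
\begin{description}
\item[(T1)] An analytic Menger space is $\sigma$-compact (Hurewicz \cite{hurewicz}; see also \cite[Theorem 21.18]{kechris-book}).
\item[(T2)] Call $A \subseteq \Baire$ \emph{bounded by} a sequence $(b^m)_{m \in \mathbb{N}}$ if each $q \in A$ satisfies $q \leq b^m$ for some $m$. A $\Sigma^1_1$-set that is bounded by some sequence is bounded by a hyperarithmetical sequence (Kechris \cite{kechris-small}).
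\item[(T3)] Every non-empty $\Sigma^1_1$-subset of $\Baire$ has a member computable from Kleene's $O$ (see \cite{sacks}).
\item[(T4)] For every hyperarithmetical set $A$ there is a computable tree $T \subseteq \mathbb{N}^*$ which has exactly one infinite path, and this path computes $A$ (see \cite{sacks}).
\end{description}

\section{Certifying the absence of adversarial examples}
\label{sec:possible}

We want to treat small radii and arbitrary radii together, so we make the set of permitted balls a parameter.

\begin{definition}
The map $\mathrm{locallyConstant}$ of \cite{cmpr}, abbreviated $\LC_\bX : \bX \times \mathbb{R}^+ \times \Cls \to \mathbf{2}_\bot$, is given by
\[
\LC_\bX(x,r,f) = \begin{cases}
1 & \text{if } f(y) = f(x) \neq \bot \text{ for all } y \in \cB(x,r),\\
0 & \text{if } f \text{ takes two different colours on } B(x,r),\\
\bot & \text{otherwise.}
\end{cases}
\]
A \emph{scope} is an open set $S \subseteq \bX \times \mathbb{R}^+$ which contains some pair $(x,r)$ for every $x \in \bX$. The \emph{balls of $S$} are the $\cB(x,r)$ with $(x,r) \in S$, and $\LC^S_\bX$ is the restriction of $\LC_\bX$ to such pairs.
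\end{definition}

As $S$ is open, for each $(x,r) \in S$ there is $(c,\rho) \in S$ with $c$ special, $\rho$ rational and $d(c,x) + r < \rho$. In particular, the countably many rational balls of $S$ cover $\bX$.

\begin{lemma}
\label{lem:contains}
$\LC^S_\bX$ is Weihrauch equivalent to the map $S \times \mathcal{O}(\bX) \to \mathbb{S}$ which answers $\top$ on $(x,r,U)$ iff $\cB(x,r) \subseteq U$. Both reductions leave $x$ and $r$ unchanged.
\end{lemma}

\begin{proof}
Given $U$, let $f$ be $0$ on $U$ and $\bot$ elsewhere. Given $x$ and $f$, let $U = \{y \mid f(y) = f(x) \neq \bot\}$. In both cases $\LC_\bX(x,r,f) = 1$ iff $\cB(x,r) \subseteq U$. The condition for answering $0$ says that two of the open sets $B(x,r) \cap f^{-1}(i)$ are non-empty, which we can semidecide in parallel.
\end{proof}

We will pass between these two forms of the task without comment.

\paragraph*{Sound certification}
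The answer $1$ asserts more than the absence of adversarial examples, since it also excludes unclassified points. One might hope to get by with less by dropping this extra claim. A \emph{certifier} is any continuous map $v : \bX \times \mathbb{R}^+ \times \Cls \to \mathbb{S}$ such that $v(x,r,f) = \bot$ whenever $\LC_\bX(x,r,f) = 0$.

\begin{proposition}
\label{prop:certifier}
Let $v$ be a certifier, $v(x,r,f) = \top$ and $f(x) \neq \bot$. Then $\LC_\bX(x,r,f) = 1$. Moreover, $\cB(x,r)$ is compact, and is computable from $v,x,r,f$ as an element of $\mathcal{K}(\bX)$.
\end{proposition}

\begin{proof}
Let $i = f(x)$. By continuity, $v(x,r',f) = \top$ for some $r' > r$. Name $f$ by an enumeration of coloured rational balls for which even the corresponding closed balls have the listed colour. A realizer of $v$ accepts $(x,r',f)$ after reading a finite part $L$ of this enumeration. Lengthening $L$, we may assume that one of its balls contains $x$. Let $C$ be the union of the closed balls corresponding to the entries of colour $i$ in $L$.

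Suppose that the open set $G = B(x,r') \setminus C$ is non-empty. If $G$ meets a ball in $L$, that ball has a colour other than $i$, and we continue $L$ with pauses only. Otherwise we first append a rational ball inside $G$ with a colour other than $i$. Either way, we have named a classifier which takes two colours on $B(x,r')$ and is accepted. This is impossible, so $\cB(x,r) \subseteq C \subseteq f^{-1}(i)$, which is the first claim.

Given $U \in \mathcal{O}(\bX)$, let $f'$ agree with $f$ on $U \cup (\bX \setminus \cB(x,r))$ and be $\bot$ elsewhere. Then $\cB(x,r) \subseteq U$ holds iff $x \in U$ and $v(x,r,f') = \top$. For the forward direction note that $f' = f$, and for the backward direction apply the first claim to $f'$. Thus we can semidecide $\cB(x,r) \subseteq U$.
\end{proof}

\begin{theorem}
\label{theo:converse}
The following are equivalent:
\begin{enumerate}
\item $\bX$ is effectively locally compact.
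\item From a name of $x$ we can compute some $E^x > 0$ together with the restriction of $\LC_\bX(x,\cdot,\cdot)$ to radii below $E^x$.
\item $\LC^S_\bX$ is computable for some computably open scope $S$.
\item There is a computable certifier which, at every $x \in \bX$, accepts the constant classifier $0$ for some radius.
\end{enumerate}
\end{theorem}

\begin{proof}
That 1 implies 2 is the first assertion of \cite[Theorem 10]{cmpr}. Conversely, 2 and Lemma \ref{lem:contains} provide $\cB(x,E^x/2) \in \mathcal{K}(\bX)$.

Assume 1, and take $V_n = B(c_n,\rho_n) \subseteq K_n$ as in Section \ref{sec:background}. Let $S = \{(x,r) \mid \exists n \ d(c_n,x) + r < \rho_n\}$. Given $(x,r) \in S$ we find such an $n$, and obtain $\cB(x,r) = \cB(x,r) \cap K_n$ as a compact set. This gives 3. Assuming 3, we get 4 by accepting iff $(x,r) \in S$ and $\LC_\bX(x,r,f) = 1$. Assuming 4, the radii at which the constant classifier is accepted at $x$ form a non-empty open set. We find a rational number in it, and Proposition \ref{prop:certifier} yields 1.
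\end{proof}

Now consider the plain decision problem: given $(x,r) \in S$ and $f$ with $f(x) \neq \bot$, answer $0$ if some $y \in \cB(x,r)$ has a colour other than $f(x)$, and $1$ if not. A \emph{partial algorithm} for it is a continuous map into $\mathbf{2}_\bot$ which never gives the wrong answer. The next corollary shows that the algorithm of \cite{cmpr} is maximal, even against competitors that use oracles.

\begin{corollary}
\label{corr:maximal}
Whenever a partial algorithm answers $0$ or $1$, the map $\LC^S_\bX$ gives the same answer.
\end{corollary}

\begin{proof}
The instances form an open set, so accepting upon the answer $1$ defines a certifier, and Proposition \ref{prop:certifier} applies. If the answer at $(x,r,f)$ is $0$, it is also $0$ at $(x,r',f)$ for some $r' < r$. Hence $f$ takes two colours on $\cB(x,r') \subseteq B(x,r)$.
\end{proof}

\subsection{Allowing large radii}

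The second assertion of \cite[Theorem 10]{cmpr} is that $\LC_\bX$ itself is computable if $\bX$ is effectively locally compact and all closed balls are compact. Its proof uses \cite[Proposition 10]{pauly-lc}, which makes a single compact set computably compact, but is not uniform.

\begin{example}
\label{ex:halting}
Let $H$ be the halting set and $\bX = \{4n \mid n \in \mathbb{N}\} \cup \{4n+1 \mid n \in H\} \subseteq \mathbb{R}$. This is a complete computable metric space whose closed balls are finite. It is effectively locally compact, as $\cB(x,\frac12) = \{x\}$. The total classifier with $f(4n) = 0$ and $f(4n+1) = 1$ is computable. However, $\LC_\bX(4n,2,f)$ is $0$ for $n \in H$ and $1$ for $n \notin H$. So any oracle relative to which $\LC_\bX$ is computable decides $H$.
\end{example}

The trouble comes from parts of a ball that we cannot discover by working outwards from its centre. Connectedness rules these out.

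\begin{proposition}
\label{prop:connected}
If $\bX$ is effectively locally compact, then $\LC_\bX$ is computable on the set of all $(x,r,f)$ for which $\cB(x,r)$ is compact and connected.
\end{proposition}

\begin{proof}
Taking finite unions, we get computable increasing sequences of open sets $V_n$ covering $\bX$ and of compact sets $K_n \supseteq V_n$. Let $D = \cB(x,r)$. We search for an $n$ with $x \in V_n$ and $D \cap K_n \subseteq V_n$. This condition is semidecidable, and it holds for large $n$ because $D$ is compact. For any such $n$, the set $D \cap K_n = D \cap V_n$ is non-empty, closed and open in $D$. So it equals $D$, and we have obtained $D \in \mathcal{K}(\bX)$.
\end{proof}

Closed balls in length spaces, such as connected Riemannian manifolds, are connected. On an effectively locally compact length space one algorithm therefore handles all compact balls, and by Proposition \ref{prop:certifier} no certifier can succeed on any other ball with a classified centre.

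\section{Comparing verification on different spaces}
\label{sec:compare}

For $\Phi \in \mathcal{C}(\bX,\mathcal{K}(\bY))$ and $D \subseteq \bX$ we write $\Phi[D] = \bigcup_{x \in D} \Phi(x)$. Such a map transfers questions about $\bY$ to $\bX$, because
\begin{equation}
\label{eq:transfer}
\Phi[D] \subseteq U \quad \Longleftrightarrow \quad D \subseteq \{x \in \bX \mid \Phi(x) \subseteq U\},
\end{equation}
and the set on the right is open and computable from $\Phi$ and $U \in \mathcal{O}(\bY)$. A Weihrauch reduction has much more freedom. It may depend on the name of the classifier, choose its ball according to the classifier, and process the answer further. We show that none of this helps.

\begin{theorem}
\label{theo:main}
Let $\bX$ and $\bY$ be computable metric spaces, and let $S$ be a scope on $\bY$. The following are equivalent, also relative to any fixed oracle:
\begin{enumerate}
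\item $\LC^S_\bY \leW \LC_\bX$.
\item From a name of $(y,r) \in S$ we can compute a closed rational ball $D$ in $\bX$ and some $\Phi \in \mathcal{C}(\bX,\mathcal{K}(\bY))$ with $\Phi[D] = \cB(y,r)$.
\end{enumerate}
\end{theorem}

\begin{proof}
That 2 implies 1 follows from (\ref{eq:transfer}) and Lemma \ref{lem:contains}. For the converse, we run the reduction on a compact family of inputs, each of which omits at most one point of $\bY$.

Let $(t_i)$ be the special points of $\bY$. Define the computable embedding $\iota : \bY \to [0,1]^\mathbb{N}$ by $\iota(z) = (\min\{1,d(z,t_i)\})_{i}$, and fix a computable surjection $\pi : \Cantor \to [0,1]^\mathbb{N}$. From $p \in \Cantor$ we can compute the open set $U_p = \{z \in \bY \mid \iota(z) \neq \pi(p)\}$. Fix a name of $(y,r) \in S$ and put $A = \cB(y,r)$. Everything below is computed uniformly from this name. Note that
\begin{equation}
\label{eq:points}
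\{p \mid A \not\subseteq U_p\} = \pi^{-1}(\iota(A)).
\end{equation}

From $p$ we compute a name $u_p$ of $(y,r,U_p)$. The first machine of the reduction turns $u_p$ into a question ``$\cB(x_p,r_p) \subseteq W_p$?'' about $\bX$. As $\Cantor$ is computably compact, we can find an $n$ such that $d(s_0,x_p) + r_p < n$ for all $p$. Let $D = \cB(s_0,n)$ and $W'_p = W_p \cup (\bX \setminus \cB(x_p,r_p))$. The question is then equivalent to $D \subseteq W'_p$, and also to $\bX \subseteq W'_p$.

For $j \in \{0,1\}$, let $G_j$ be the open set of those $p$ for which the second machine, run on $u_p$ and the sequence $j^\omega$, eventually writes a non-zero symbol. We claim that
\begin{equation}
\label{eq:normal}
A \subseteq U_p \quad \Longleftrightarrow \quad p \in G_0 \ \vee \ (p \in G_1 \wedge D \subseteq W'_p).
\end{equation}
If $D \not\subseteq W'_p$, then $0^\omega$ names the correct answer to the question, so both sides say $p \in G_0$. If $D \subseteq W'_p$, then $1^\omega$ names the correct answer, so the left side says $p \in G_1$. In this case $p \in G_0$ also implies the left side: the machine writes its non-zero symbol having read only some $0^m$, and $0^m1^\omega$ names the correct answer, too. This proves (\ref{eq:normal}).

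From $x \in \bX$ we compute the set
\[
C(x) = \{p \in \Cantor \mid p \notin G_0 \wedge (p \notin G_1 \vee x \notin W'_p)\}
\]
as a closed, and hence as a compact, subset of $\Cantor$. By (\ref{eq:points}) and (\ref{eq:normal}),
\[
\bigcup_{x \in D} C(x) = \bigcup_{x \in \bX} C(x) = \pi^{-1}(\iota(A)).
\]
Put $\Phi(x) = \iota^{-1}(\pi(C(x)))$. Since $\pi$ is surjective and $\iota$ is injective, $\Phi[D] = A$.

It remains to compute $\Phi(x)$ as an element of $\mathcal{K}(\bY)$. Given $U \in \mathcal{O}(\bY)$, we write it as a union of rational balls $B(t_i,\rho)$ with $\rho \leq 1$. Let $\widetilde{U}$ be the union of the corresponding open sets $\{\xi \in [0,1]^\mathbb{N} \mid \xi_i < \rho\}$, so that $U = \iota^{-1}(\widetilde{U})$. We know that $\pi(C(x))$ lies inside $\iota(\bY)$. Therefore $\Phi(x) \subseteq U$ holds iff $C(x) \subseteq \pi^{-1}(\widetilde{U})$, which is semidecidable.
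\end{proof}

\subsection{Three levels of difficulty}

We use two spaces for comparison: $\mathbb{N}$ with all non-zero distances equal to $1$, and $\Baire$ with its usual metric. Both are bounded, so verification on them is equivalent to confirming that a given open set is the whole space. Thus $\LC_\mathbb{N}$ amounts to confirming that an enumeration lists every natural number, a $\Pi^0_2$-complete property. Similarly, $\LC_{\Baire}$ amounts to confirming that a tree is well-founded, a $\Pi^1_1$-complete property.

\begin{lemma}
\label{lem:covers}
Let $D \subseteq \bX$ be closed.
\begin{enumerate}
\item From an increasing open cover $(U_m)_{m \in \mathbb{N}}$ of $\bX$ with no member containing $D$, we can compute some $\Phi \in \mathcal{C}(\bX,\mathcal{K}(\mathbb{N}))$ with $\Phi[D] = \mathbb{N}$.
\item From a cover sequence that $D$ escapes, we can compute some $\Phi \in \mathcal{C}(\bX,\mathcal{K}(\Baire))$ with $\Phi[D] = \Baire$, and vice versa.
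\end{enumerate}
\end{lemma}

\begin{proof}
\begin{enumerate}
\item Let $\Phi(x) = \{m \mid x \notin U_m\}$. We can compute this as a closed set, and finding an $m$ with $x \in U_m$ gives a bound for it.
\item Let $\Phi(x) = \{q \mid \forall n \ x \notin U_{n,q(n)}\}$. Again we can compute this as a closed set, and it is bounded by any $b$ with $x \in U_{n,b(n)}$ for all $n$. That $D$ escapes means exactly that $\Phi[D] = \Baire$. Conversely, given $\Phi$, the sets $U_{n,m} = \{x \mid \forall q \in \Phi(x) \ q(n) < m\}$ form a cover sequence. If $q \in \Phi(x)$, then $x$ lies in no $U_{n,q(n)}$. So $D$ escapes. \qedhere
\end{enumerate}
\end{proof}

\begin{theorem}
\label{theo:classification}
Let $S$ be any scope on any computable metric space $\bX$.
\begin{enumerate}
\item $\LC^S_\bX$ is continuous iff all balls of $S$ are compact. Otherwise $\LC_\mathbb{N} \leWc \LC^S_\bX$.
\item $\LC^S_\bX \leWc \LC_\mathbb{N}$ iff $\bX$ is $\sigma$-compact.
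\item $\LC^S_\bX \leWc \LC_{\Baire}$ iff $\bX$ is analytic.
\item $\LC_{\Baire} \leWc \LC^S_\bX$ iff $\bX$ is not Menger.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $D_j = \cB(c_j,\rho_j)$ list the rational balls of $S$.
\begin{enumerate}
\item If all $D_j$ are compact, take an oracle holding this list and names of the $D_j \in \mathcal{K}(\bX)$. Given $(x,r) \in S$, we find $j$ with $d(c_j,x) + r < \rho_j$ and obtain $\cB(x,r) = \cB(x,r) \cap D_j$ as a compact set. If a ball $D$ of $S$ is not compact, it has no name in $\mathcal{K}(\bX)$, so $\LC^S_\bX$ is discontinuous. Moreover, there is a cover as in Lemma \ref{lem:covers}(1), and (\ref{eq:transfer}) gives the reduction.

\item If $\bX = \bigcup_m K_m$ with $K_m$ compact, apply Theorem \ref{theo:main} with $\Phi(m) = K_m \cap \cB(x,r)$. Conversely, given the reduction, Theorem \ref{theo:main} makes each $D_j$ a countable union of compact sets.

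\item If $g : \Baire \to \bX$ is a continuous surjection, apply Theorem \ref{theo:main} with $\Phi(q) = \{g(q)\} \cap \cB(x,r)$. Conversely, given the reduction, each $D_j$ has the form $\Phi[D]$ with $D \subseteq \Baire$ closed. Let $\widehat{\bX}$ be the completion of $\bX$. If $z \in \widehat{\bX} \setminus \Phi(q)$, some closed ball around $z$ misses $\Phi(q)$, and then it misses $\Phi(q')$ for all $q'$ near $q$. So $\{(q,z) \in D \times \widehat{\bX} \mid z \in \Phi(q)\}$ is closed, and its projection $D_j$ is analytic. Hence so is $\bX = \bigcup_j D_j$.

\item If $\bX$ is not Menger, then some $D_j$ is not Menger, and Lemma \ref{lem:covers}(2) with (\ref{eq:transfer}) gives the reduction. Conversely, the reduction implies $\LC_{\Baire} \leWc \LC_\bX$. Theorem \ref{theo:main} yields $\Phi$ with $\Phi[\bX] = \Baire$, so $\bX$ is not Menger by Lemma \ref{lem:covers}(2). \qedhere
\end{enumerate}
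\end{proof}

Together with (T1), this gives the classification announced in the introduction. Its three cases are distinct by items 1 and 2, applied to $\mathbb{N}$ and $\Baire$.

\begin{corollary}
\label{corr:trichotomy}
Let $\bX$ be analytic. If all balls of $S$ are compact, $\LC^S_\bX$ is continuous. If one of them is not and $\bX$ is $\sigma$-compact, then $\LC^S_\bX \eqWc \LC_\mathbb{N}$. If $\bX$ is not $\sigma$-compact, then $\LC^S_\bX \eqWc \LC_{\Baire}$.
\end{corollary}

In particular, on an analytic space that is not locally compact, shrinking the radii never changes the degree up to $\eqWc$. The gaps between the three levels exist for all spaces.

\begin{corollary}
If $\LC^S_\bX$ has a realizer of Baire class $1$ (for instance, if it is limit computable), then it is continuous. If it has a Borel realizer, then $\LC^S_\bX \leWc \LC_\mathbb{N}$.
\end{corollary}

\begin{proof}
If the first claim failed, Theorem \ref{theo:classification}(1) would make the set of surjections $\mathbb{N} \to \mathbb{N}$ an $F_\sigma$-set. As it is a dense $G_\delta$-set with dense complement, this contradicts the Baire category theorem.

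Given a Borel realizer, the set in (\ref{eq:points}), formed for $\bX$, is Borel for each ball $A$ of $S$. Its continuous image $A$ is then analytic, and so is $\bX$. Well-foundedness is not Borel, so the third case of Corollary \ref{corr:trichotomy} is excluded. Thus $\bX$ is $\sigma$-compact.
\end{proof}

\paragraph*{Compact covers in the literature}
For bounded spaces and arbitrary oracles, condition 2 of Theorem \ref{theo:main} with $S = \bY \times \mathbb{R}^+$ says that $\bY$ is the image of $\bX$ under an upper semicontinuous compact-valued map. In view of \cite[Theorem 3.1]{feng}, this is the relative Tukey order on compact covers, studied by Gartside and Mamatelashvili \cite{gartside} and by Feng and Gartside \cite{feng}. They show that this order begins with the compact, the $\sigma$-compact and the analytic spaces, and that the spaces above $\Baire$ are the non-Menger ones. The topological side of Theorem \ref{theo:classification} is therefore theirs, and the link between covers and domination in Lemma \ref{lem:covers} goes back to Hurewicz. What we add is that every Weihrauch reduction between verification tasks produces such a map, and does so computably.

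Related gap phenomena are the dichotomy for $\sigma$-ideals of compact sets of Kechris, Louveau and Woodin \cite{klw}, and the gap for closed choice on Polish spaces observed in \cite{bbp}. Neumann \cite[Proposition 2.15]{neumann-fixed} derives local compactness from the computability of a translation between representations of closed sets, in a similar spirit to Theorem \ref{theo:converse}. Bennett and Farjudian \cite{bennett} approach robustness without local compactness by passing to a compactification, at a possible loss of precision. Our results concern the cost of exact answers.

\section{Complete spaces and the need for oracles}
\label{sec:oracles}

For complete spaces, several of our reductions need no oracle.

\begin{proposition}
\label{prop:complete}
Let $\bX$ be complete and $S$ be a scope.
\begin{enumerate}
\item $\LC^S_\bX \leW \LC_{\Baire}$.
\item If some ball of $S$ is not compact, then $\LC_\mathbb{N} \leW \LC^S_\bX$.
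\item If $\bX$ is an infinite-dimensional Banach space, then $\LC^S_\bX \eqW \LC_{\Baire}$.
\end{enumerate}
\end{proposition}

\begin{proof}
\begin{enumerate}
\item Apply Theorem \ref{theo:main} with $\Phi(q) = \{\gamma(q)\} \cap \cB(x,r)$.
\item Some rational ball $D$ of $S$ is not compact, and hence not totally bounded. For a small rational $\varepsilon > 0$, Lemma \ref{lem:covers}(1) applies to the computable cover $U_m = \bigcup_{i \leq m} B(s_i,\varepsilon)$.
\item Let $D = \cB(c,\rho)$ be a rational ball of $S$, and put $\delta_n = 8^{-n}\rho/2$ and $U_{n,m} = \bigcup_{i \leq m} B(s_i,\delta_n/4)$. By Lemma \ref{lem:covers}(2) it suffices to show that $D$ escapes this computable cover sequence. Let $q \in \Baire$ and $x_0 = c$. By Riesz's lemma, no ball is covered by finitely many balls of half its radius. So we can pick $x_{n+1} \in \cB(x_n,\delta_n)$ at distance at least $\delta_n/2$ from $s_0,\ldots,s_{q(n)}$. The limit $x$ lies in $D$ and satisfies $d(x,x_{n+1}) \leq \delta_n/7$. Hence it lies in no $U_{n,q(n)}$. \qedhere
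\end{enumerate}
\end{proof}

The remaining reductions do need oracles. To see this in the third case of Corollary \ref{corr:trichotomy}, we build spaces that are not $\sigma$-compact, but look Menger to a given oracle.

\begin{lemma}
\label{lem:priority}
For every $h \in \Baire$ there is a closed set $Z \subseteq \Baire$ which has an $h$-computable dense sequence, is not $\sigma$-compact, and escapes no $h$-computable cover sequence on $Z$.
\end{lemma}

\begin{proof}
Let $(W_{e,n})_{n \in \mathbb{N}}$, for $e \in \mathbb{N}$, be an effective list of all uniformly $h$-c.e.~sequences of subsets of $\mathbb{N}^*$. Fix a computable bijection $\# : \mathbb{N}^* \to \mathbb{N}$. Each non-empty $\alpha \in \mathbb{N}^*$ has a counter $\ell(\alpha)$, initially $0$, and is initially unmarked. At any time, the counters define strings $\tau_\alpha$ by letting $\tau_{\langle\rangle}$ be empty and
\[
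\tau_{\alpha i} = \tau_\alpha \, (i+1) \, 0^{\ell(\alpha i)}.
\]
At stage $t$ we list the points $\tau_\alpha 0^\omega$ with $\#\alpha \leq t$. We then look for a non-empty unmarked $\alpha$ with $\#\alpha \leq t$ such that a prefix $w$ of $\tau_\alpha 0^\omega$ has appeared in $W_{|\alpha|-1,\,2\#\alpha}$ by stage $t$. If there is one, the one with the least code \emph{acts}: we raise $\ell(\alpha)$ until $\tau_\alpha$ extends $w$, mark $\alpha$, and unmark all its proper extensions. Let $Z$ be the closure of the listed points.

Each $\alpha$ acts at most once after its proper prefixes have stopped acting. By induction it acts finitely often, and $\tau_\alpha$ reaches a final value. From now on $\tau_\alpha$ denotes that value. If $\tau_\alpha 0^\omega$ has a prefix in $W_{|\alpha|-1,\,2\#\alpha}$, then $\alpha$ ends up marked, and so $\tau_\alpha$ itself has a prefix in that set.

Let $P$ consist of the sequences which, for each $n$, extend some $\tau_\alpha$ with $|\alpha| = n$. Then $P \subseteq Z$, and $P$ is homeomorphic to $\Baire$. Consider $z \in \Baire \setminus P$, and the longest $\alpha$ such that $z$ extends $\tau_\alpha$. If the digit of $z$ following $\tau_\alpha$ is $0$, let $N$ be the cylinder of $\tau_\alpha 0$. If it is $i+1$, let $N$ be the cylinder given by the first $|\tau_{\alpha i}|$ digits of $z$, which is disjoint from the cylinder of $\tau_{\alpha i}$. In both cases $N$ misses $P$. Once $\tau_\alpha$ (and in the second case $\tau_{\alpha i}$) has its final value, no point of $N$ other than $\tau_\alpha 0^\omega$ gets listed. So $N$ contains only finitely many listed points, and if $z \in Z$, then $z$ is one of them. We conclude that $Z \setminus P$ is countable and that $P$ is closed. In particular, $Z$ is not $\sigma$-compact.

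Let $(U_{n,m})$ be an $h$-computable cover sequence on $Z$. There is an $e$ such that, for each $n$, the cylinders of the strings in $W_{e,n}$ cover $Z$, and the trace on $Z$ of each of them lies in some $U_{n,m}$. For each $\alpha$ of length $e+1$, the point $\tau_\alpha 0^\omega \in Z$ has a prefix in $W_{e,2\#\alpha}$, and hence so does $\tau_\alpha$. We can thus choose $q(2\#\alpha)$ such that $U_{2\#\alpha,\,q(2\#\alpha)}$ contains all points of $Z$ extending $\tau_\alpha$. These sets cover $P$. We use the odd indices $n$ to cover the countably many other points of $Z$, one at a time, and choose the remaining values of $q$ arbitrarily. Then $Z \subseteq \bigcup_n U_{n,q(n)}$.
\end{proof}

\begin{theorem}
\label{theo:oracles}
Let $\bX$ be a complete computable metric space.
\begin{enumerate}
\item If all closed balls are compact, $\LC_\bX$ is computable relative to the halting set.
\item If some closed ball is not compact and $\bX$ is $\sigma$-compact, then $\LC_\bX \eqW \LC_\mathbb{N}$ holds relative to some hyperarithmetical set.
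\item If $\bX$ is not $\sigma$-compact, then $\LC_\bX \eqW \LC_{\Baire}$ holds relative to Kleene's $O$.
\end{enumerate}
There is a space as in 1 for which every suitable oracle computes the halting set. For every hyperarithmetical set $A$ there are a space as in 2 and a space as in 3 for which the equivalence fails relative to $A$.
\end{theorem}

\begin{proof}
For $x \in \bX$, let $b_x(j)$ be the least $i$ with $d(x,s_i) < 2^{-j-1}$. Then $\gamma(b_x) = x$. So $b_x \leq b$ implies that $x$ lies in the set $K_b = \gamma(\{q \mid q \leq b\})$, which we can compute from $b$ as an element of $\mathcal{K}(\bX)$.

\emph{Item 1.} For all $n,j$ there is an $m$ such that every special point in $B(s_0,n)$ has distance at most $2^{-j-2}$ from one of $s_0,\ldots,s_m$. This is a $\Pi^0_1$-property of $n,j,m$. Using the halting set, we can thus compute from $n$ some $b$ with $B(s_0,n) \subseteq K_b$. Intersecting a closed ball with a sufficiently large $K_b$ provides it as a compact set.

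\emph{Item 2.} The set $\{b_x \mid x \in \bX\} = \{b_{\gamma(q)} \mid q \in \Baire\}$ is $\Sigma^1_1$. It is bounded by a sequence, because each map $x \mapsto b_x(j)$ is bounded on compact sets. By (T2), it is bounded by a hyperarithmetical sequence $(b^m)$. Apply Theorem \ref{theo:main} with $\Phi(m) = K_{b^m} \cap \cB(x,r)$. The other reduction is Proposition \ref{prop:complete}(2).

\emph{Item 3.} The union $G$ of all $\sigma$-compact open sets is $\sigma$-compact, so $Q = \bX \setminus G$ is non-empty. If an open ball $B$ meets $Q$, then $B \cap Q$ is not totally bounded. Otherwise the $F_\sigma$-set $B$ would lie in the union of $G$ and a compact set, and would be $\sigma$-compact. Hence $B \cap Q$ contains an infinite sequence whose mutual distances are bounded away from $0$. Placing small balls around such points and repeating, we obtain rational balls $B_\alpha = B(c_\alpha,\rho_\alpha)$ and rationals $\varepsilon_\alpha > 0$, for $\alpha \in \mathbb{N}^*$, such that
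\[
d(c_\alpha,c_{\alpha i}) + \rho_{\alpha i} < \rho_\alpha \leq 2^{-|\alpha|}
\quad \text{and} \quad
d(c_{\alpha i},c_{\alpha j}) > \rho_{\alpha i} + \rho_{\alpha j} + \varepsilon_\alpha \ \text{ for } i \neq j.
\]
The pairs consisting of a code for a system satisfying these inequalities and the Turing jump of that code form a non-empty arithmetical set. By (T3), we may assume that $O$ computes the jump of our system.

Let $U_{n,m}$ be the union of all rational balls that are disjoint from every $B_{\alpha i}$ with $|\alpha| = n$ and $i \geq m$. This condition is $\Pi^0_1$ in the system, so $(U_{n,m})$ is $O$-computable. The second inequality shows, by induction on $n$, that the family of all $B_{\alpha i}$ with $|\alpha| = n$ is locally finite. Hence $(U_{n,m})$ is a cover sequence. For $q \in \Baire$, the centres $c_\alpha$ along the prefixes $\alpha$ of $q$ converge to a point which lies in all these $B_\alpha$, and thus in no $U_{n,q(n)}$. So $\cB(c_{\langle\rangle},\rho_{\langle\rangle})$ escapes. Lemma \ref{lem:covers}(2) with (\ref{eq:transfer}) gives one reduction, and Proposition \ref{prop:complete}(1) the other.

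\emph{Lower bounds.} For item 1, see Example \ref{ex:halting}. For the other two, let $\sigma^+$ result from a finite or infinite sequence $\sigma$ by adding $1$ to each entry. For a non-empty computable tree $T \subseteq \mathbb{N}^*$ with set of paths $[T]$, put
\[
\bX_T = \{\sigma^+ 0^\omega \mid \sigma \in T\} \cup \{p^+ \mid p \in [T]\}.
\]
This is a closed subset of $\Baire$ in which the first part is dense. So it is a bounded complete computable metric space.

For item 2, use (T4) to choose $T$ with a unique path $h$ that computes $A'''$. We may assume that $T$ contains all strings of length $1$. Then $\bX_T$ is countable and not compact. The open set of points that contain a $0$ or extend $\sigma^+$ is all of $\bX_T$ iff $\sigma$ is a prefix of $h$. An $A$-computable reduction to $\LC_\mathbb{N}$ would turn these questions into ones that $A''$ can decide. Then $A''$ would enumerate the prefixes of $h$ and so compute $A'''$, which is impossible.

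For item 3, let $h$ be the unique path of a computable tree, chosen to compute $A$, and take $Z$ from Lemma \ref{lem:priority}. The set $\{h\} \times Z$ is $\Pi^0_2$ without any oracle: it contains $(g,z)$ iff $g$ is a path of that tree and each prefix of $z$ is a prefix of a point listed by the construction run with oracle $g$. Write this condition as $\forall n \exists m \, R(g,z,n,m)$ with $R$ decidable. Attaching the sequence of least witnesses $m$ gives a computable homeomorphism $\theta$ from $\{h\} \times Z$ onto $[T]$, for some computable tree $T$. The space $\bX_T$ contains a closed copy of $Z$, so it is not $\sigma$-compact.

Suppose that $\LC_{\Baire} \leW \LC_{\bX_T}$ relative to $A$. By Theorem \ref{theo:main} and Lemma \ref{lem:covers}(2), $\bX_T$ escapes an $A$-computable cover sequence $(U_{n,m})$. Pull back the covers with even index $n$ along the $h$-computable map $z \mapsto \theta(h,z)^+$. By the choice of $Z$, there are values $q(2n)$ such that the sets $U_{2n,q(2n)}$ cover $\{p^+ \mid p \in [T]\}$. The odd indices suffice to cover the countable remainder of $\bX_T$. So $\bX_T$ does not escape after all.
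\end{proof}

\section{Learners and sparse training data}
\label{sec:learners}

The second theorem of \cite{cmpr} concerns \emph{learners}, which are maps $L \in \mathcal{C}((\bX \times \mathbf{k})^*,\Cls)$. Fix $L$, $N \in \mathbb{N}$ and $\varepsilon > 0$. Training data $t$ is \emph{dense} at $x$ if $L(t')(x)$ is one and the same colour for all $t'$ obtained from $t$ by appending at most $N$ labelled points at distance at least $\varepsilon$ from $x$. It is \emph{sparse} at $x$ if two such extensions, by points at distance greater than $\varepsilon$, lead to different colours. On input $(L,N,\varepsilon,t,x)$, the map $\mathrm{SprsOrDns}_\bX$ answers $1$ in the first case, $0$ in the second, and $\bot$ otherwise. By \cite[Theorem 18]{cmpr}, it is computable if $\bX$ is computably compact.

\begin{theorem}
$\mathrm{SprsOrDns}_\bX$ is computable iff $\bX$ is computably compact, and continuous iff $\bX$ is compact. If $\bX$ is $\sigma$-compact but not compact, then $\mathrm{SprsOrDns}_\bX \eqWc \LC_\mathbb{N}$. If $\bX$ is analytic but not $\sigma$-compact, then $\mathrm{SprsOrDns}_\bX \eqWc \LC_{\Baire}$.
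\end{theorem}

\begin{proof}
For compact spaces, the upper bounds are the cited theorem and its relativisation. In general, sparsity asserts that one of finitely many open sets is non-empty, and so is semidecidable. Let $W$ be the open set of those $(y_1,\ldots,y_N)$ such that for all $j \leq N$ and all labels $m_1,\ldots,m_j$, either $d(x,y_i) < \varepsilon$ for some $i \leq j$, or
\[
L(t,(y_1,m_1),\ldots,(y_j,m_j))(x) = L(t)(x) \neq \bot.
\]
Density means $\bX^N \subseteq W$. In the last two cases of the theorem we have $\bX = \Phi[\mathbf{Z}]$ for some $\Phi$, with $\mathbf{Z} = \mathbb{N}$ and $\mathbf{Z} = \Baire$ respectively. Using tupling on $\mathbf{Z}$ and products of compact sets, we compute $\Phi_N$ with $\Phi_N[\mathbf{Z}] = \bX^N$. Now (\ref{eq:transfer}) gives the upper bounds.

For the lower bounds we may assume that there are special points $a \neq b$. Fix a positive rational $\varepsilon < d(a,b)/2$. The closed sets $D_c = \{y \mid d(c,y) \geq \varepsilon\}$ for $c \in \{a,b\}$ cover $\bX$. Given $U \in \mathcal{O}(\bX)$, consider the learner that returns the constant classifier $0$ if all sample points after the first lie in $U$, and the constant classifier $\bot$ otherwise. For $N = 1$, the data consisting of $(a,0)$ alone is dense at $c$ iff $D_c \subseteq U$. So if $\mathrm{SprsOrDns}_\bX$ is computable, then $D_a$, $D_b$ and hence $\bX$ are computably compact, and this relativises. If $\bX$ is not compact, or not Menger, the same holds for $D_a$ or for $D_b$. The remaining reductions follow from Lemma \ref{lem:covers}, (\ref{eq:transfer}) and (T1).
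\end{proof}

\section{Remarks on the limits of the classification}
\label{sec:remarks}

\paragraph*{Non-analytic spaces}
Corollary \ref{corr:trichotomy} needs its hypothesis. Miller and Fremlin \cite{fremlin} showed that there is a Menger set $M \subseteq \mathbb{R}$ which is not $\sigma$-compact, and hence not analytic. Then $\bX = M \cup \mathbb{Q}$ is a non-analytic Menger computable metric space. By Theorem \ref{theo:classification}, $\LC_\bX$ is incomparable with $\LC_{\Baire}$. In fact, no short list of degrees can replace Theorem \ref{theo:main}. For fixed $\bX$ there are only continuum many sets $\Phi[D]$ with $\Phi \in \mathcal{C}(\bX,\mathcal{K}([0,1]))$ and $D$ a rational ball. So the spaces between $\mathbb{Q} \cap [0,1]$ and $[0,1]$ already realise $2^{2^{\aleph_0}}$ degrees up to $\eqWc$.

\paragraph*{The source of the hardness}
Our lower bounds in Sections \ref{sec:compare} and \ref{sec:oracles} come from confirming that every point of a ball receives a colour. By Proposition \ref{prop:certifier}, no certifier can avoid this. Restricting to classifiers that threshold a Lipschitz score does not help either. The open set $\bigcup_j B(c_j,\rho_j)$ with $\rho_j \leq 1$ is where the $1$-Lipschitz function $\sum_j 2^{-j-1} \max\{0,\rho_j - d(\cdot,c_j)\}$ is positive.

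\paragraph*{Open versus closed balls}
The answer $0$ refers to the open ball. To search the closed ball instead, we would need it as an overt set. Pauly \cite[Open Question 22]{pauly-lc} asked whether from $x$ and $r$ one can always compute some positive $r' < r$ together with $\cB(x,r') \in \mathcal{V}(\bX)$, at least in complete spaces. The answer is negative.

\begin{proposition}
There is a compact computable metric space $\bX$ with a special point $o$ such that $\cB(o,r)$ is not a computable element of $\mathcal{V}(\bX)$ for any computable $r \in (0,1)$.
\end{proposition}

\begin{proof}
We work in $[0,1]^2$ with the maximum metric, and list $o = (0,0)$. We also list $(q_j,2^{-\langle e,n \rangle}q_j)$ whenever the $e$-th partial computable sequence of rationals has produced $1 > q_0 > \dots > q_j > 0$ and machine $n$ does not halt within $j$ steps. Let $\bX$ be the closure of the listed points. The points of $\bX \setminus \{o\}$ on the ray of slope $2^{-\langle e,n \rangle}$ form an open set $R_{e,n}$, computable from $e$ and $n$.

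Given a computable $r \in (0,1)$, choose $e$ whose sequence starts below $1$ and decreases strictly to $r$. If machine $n$ halts, $R_{e,n}$ consists of finitely many points outside $\cB(o,r)$. Otherwise it contains a limit point at distance exactly $r$ from $o$. So $\cB(o,r) \cap R_{e,n} \neq \emptyset$ is not semidecidable in $n$.
\end{proof}

\section{Future work}

Theorem \ref{theo:oracles} shows that no hyperarithmetical oracle works for all complete spaces that are not $\sigma$-compact. We do not know whether each such space has a hyperarithmetical oracle of its own. By Theorem \ref{theo:main} and Lemma \ref{lem:covers}, this asks whether one of its balls always escapes some hyperarithmetical cover sequence.

All our results allow arbitrary classifiers. On an infinite-dimensional Banach space, Proposition \ref{prop:complete} shows that any verifier must exploit restrictions on the model. It would be useful to have a version of Theorem \ref{theo:main} for pairs consisting of a space and a class of classifiers, for example those with weakly continuous scores.

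\end{document}
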